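# The Optimal Rate for Composite Robust MDPs Is Set by the Conflict Between Worst-Case Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Composite Robust MDP (CompRMDP) of Kitamura et al. (2025) combines robust, convex and multi-discount objectives. When its objective is subgradient dominant, the known guarantee is $\mathcal O(\varepsilon^{-4})$ subgradient evaluations for an $\varepsilon$-optimal policy. We reduce this to $\widetilde{\mathcal O}(\varepsilon^{-1})$ and prove that the exponent is optimal. More precisely, let $\delta$ measure how much the dynamics of simultaneously worst-case models disagree. A nested cutting-plane method needs $(1+\delta/\varepsilon)\,\varepsilon^{-o(1)}$ evaluations. Every randomized algorithm needs $(\delta/\varepsilon)^{1-o(1)}$, already with polylogarithmically many states, one transition kernel and two discount factors. Both sufficient conditions for dominance given by Kitamura et al. (2026) imply $\delta=0$, so their rate improves from $\varepsilon^{-4}$ to $\varepsilon^{-o(1)}$.

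## 1 Introduction

A Markov Decision Process (MDP) $M$ assigns an expected discounted cost $J_M(\pi)$ to each policy $\pi$. Applications often add model uncertainty, convex objectives, or constraints on different time scales. Kitamura et al. (2025) express all of these through one problem:

$$\textbf{(CompRMDP)}\qquad F^\star:=\min_{\pi\in\Pi}F(\pi),\qquad F(\pi):=\max_{M\in\mathcal M}\,J_M(\pi)-\psi(M).\tag{1}$$

Their main theorem (their Theorem 2) states that projected subgradient descent finds an $\varepsilon$-optimal policy in $\mathcal O(\varepsilon^{-4})$ updates.

The proof relies on the claim that $F$ is always *subgradient dominant*. Kitamura et al. (2026) refuted this with a two-model robust MDP and showed that approximate optimization is NP-hard in general. The rate remains valid when dominance is assumed. They proved dominance when the worst-case kernel is unique or a robust action-value function exists, and they left open whether $\varepsilon^{-4}$ is tight.

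**Example 1 (Two time scales).** Let $F_{\rm cv}$ be a convex function of the occupancy measure $d^\pi_{\gamma_0}$. Adding one constraint with discount $\gamma_1$ leads to the feasibility problem
$$\min_\pi\ \max\{F_{\rm cv}(d^\pi_{\gamma_0}),\ J_{\gamma_1,c}(\pi)\}.$$
For $\gamma_0=\gamma_1$ this is a convex program. Existing bounds do not describe how its difficulty grows as the discounts separate.

We therefore ask: *how many subgradient evaluations does a dominant CompRMDP require, and what determines this number?*

### 1.1 Contributions

We answer the question up to subpolynomial factors. The answer depends on the **conflict** $\delta$ of Definition 2, which is at most $|\gamma_0-\gamma_1|$ in Example 1.

**Faster rates (Section 3.1).** We show that the negative curvature of $F$ is controlled by the size of its subgradient plus $\delta$ (Theorem 1). A cutting-plane method that calls itself on smaller balls turns this into the upper bounds of Table 1 (Theorem 2).

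**Optimality (Section 3.2).** We construct dominant instances of Example 1 that require $(\delta/\varepsilon)^{1-o(1)}$ evaluations, even when each evaluation reveals an entire worst-case model (Theorem 3).

Table 1: Oracle calls for an $\varepsilon$-optimal policy. Only the dependence on $\varepsilon$ and $\delta$ is shown.

| Hypothesis | Kitamura et al. (2025; 2026) | Our upper bound | Our lower bound |
|---|---|---|---|
| Dominance | $\varepsilon^{-4}$ | $\widetilde{\mathcal O}(\varepsilon^{-1})$ | $\varepsilon^{-1+o(1)}$ |
| Dominance, full support, conflict $\delta$ | $\varepsilon^{-4}$ | $(1+\delta/\varepsilon)\,\varepsilon^{-o(1)}$ | $(\delta/\varepsilon)^{1-o(1)}$ |
| Full support, and a unique worst-case kernel or a robust $Q$-function | $\varepsilon^{-4}$ | $\varepsilon^{-o(1)}$ | |

**Earlier work.** The rate $\mathcal O(\varepsilon^{-1})$ is known for projected gradient descent on a single MDP, where the objective is smooth (Xiao, 2022). For nonsmooth objectives that become convex after one change of variables, Fatkhullin et al. (2025) obtain $\widetilde{\mathcal O}(\varepsilon^{-3})$, and Tyurin et al. (2026) report $\widetilde{\mathcal O}(\varepsilon^{-2})$ in an unconstrained setting. Those bounds are dimension-free. Ours depend on the dimension and assume no change of variables.

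Our outer loop is the ball-minimization iteration studied by Carmon et al. (2020b) and Gruntkowska et al. (2025). Hinder (2018) and Davis et al. (2022) used cutting planes to find stationary points of nonconvex functions. Inequalities shaped like Theorem 1 appear in the theory of primal lower nice functions (Poliquin, 1991). Our lower bound borrows hidden descent paths from Vavasis (1993) and hidden random directions from Carmon et al. (2020a).

## 2 Preliminaries

**Mathematical notations.** Unmarked vector norms are Euclidean, $\mathbb B(z,r)$ is a closed ball, and $N_X(x)$ is the normal cone of a convex set $X$ at $x$. We write $a^\pm=\max\{\pm a,0\}$. A function $f$ is $\omega$-weakly convex if $f+\frac\omega2\|\cdot\|^2$ is convex. The letter $C$ denotes absolute constants.

**Markov Decision Process.** There are $S$ states and $A$ actions, and $n:=SA$. A model $M=(\mu,\gamma,c,P)$ consists of an initial distribution, a discount $\gamma\in[0,1)$, a cost normalized to $|c|\le1$, and a transition kernel. The set $\Pi\subset\mathbb R^n$ of stationary policies has diameter at most $\sqrt{2S}$. We write $\pi_s=\pi(\cdot|s)$.

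Let $V_M^\pi$ and $Q_M^\pi$ be the value and action-value functions, and let $\mathrm{Adv}_M^\pi(s,a)=Q_M^\pi(s,a)-V_M^\pi(s)$. The discounted number of visits to $s$ is $b_M^\pi(s)=\sum_{h\ge0}\gamma^h\Pr(s_h=s)$.

**Composite Robust Markov Decision Process.** The set $\mathcal M$ is compact, and $\psi$ is bounded and lower semicontinuous, so the maximum in (1) is attained. A model attaining it is *active* at $\pi$. Define
$$\partial F(\pi):=\operatorname{conv}\{\nabla J_M(\pi): M\text{ active at }\pi\},\qquad \partial_\Pi F(\pi):=\partial F(\pi)+N_\Pi(\pi).$$
Let $H:=(1-\gamma_{\max})^{-1}$, let $\mu_{\min}$ be the smallest initial probability occurring in $\mathcal M$, and put $C_\mu:=H/\mu_{\min}$. *Full support* means $\mu_{\min}>0$.

## 3 Oracle Complexity of CompRMDP

We use the same information that is needed to run subgradient descent and select its best iterate.

**Assumption 1.** An oracle returns $F(\pi)$ and some $g\in\partial F(\pi)$ for any $\pi\in\Pi$.

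**Definition 1 (Subgradient dominance).** $F$ is dominant with constant $D\ge1$ if
$$F(\pi)-F^\star\le D\max_{\pi'\in\Pi}\langle g,\pi-\pi'\rangle\qquad\forall\pi\in\Pi,\ g\in\partial F(\pi).$$

**Definition 2 (Conflict).** Set $\delta(\pi)=0$ if some active $M_0$ satisfies $\mathrm{Adv}^\pi_M\le\mathrm{Adv}^\pi_{M_0}$ entrywise for all active $M$. Otherwise, let $\delta(\pi)$ be the maximum of
$$\|\mu-\mu'\|_1+\max_{s,a}\|\gamma P(\cdot|s,a)-\gamma'P'(\cdot|s,a)\|_1$$
over pairs $M,M'$ active at $\pi$. The conflict is $\delta:=\sup_\pi\delta(\pi)$.

Only models that are active at the same policy are compared. A large non-rectangular set $\mathcal M$ can therefore have zero conflict.

**Theorem 1 (Conflict controls curvature).** *Let $L=AH^3$, $K=5C_\mu^3H\sqrt A$ and $\beta=4C_\mu AH^4\delta$. For every CompRMDP, all $\pi,\pi'\in\Pi$ and all $v\in\partial_\Pi F(\pi)$,*
$$F(\pi')\ge F(\pi)+\langle v,\pi'-\pi\rangle-\min\{L,\ K\|v\|+\beta\}\,\|\pi'-\pi\|^2.\tag{2}$$
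*Without full support, the minimum is read as $L$.*

The proof is in Appendix B.

### 3.1 Nested Cutting-Plane Algorithm for CompRMDP

Fix $\varepsilon\in(0,1]$ and define
$$\Lambda:=D\sqrt{2S},\qquad E:=\frac{2L\Lambda^2}{\varepsilon}=\frac{4nH^3D^2}{\varepsilon},\qquad R:=\min\Big\{E,\ K\Lambda+\frac{2\beta\Lambda^2}{\varepsilon}\Big\}.\tag{3}$$
Without full support, set $R=E$. Upper bounds may be used in place of $D,H,C_\mu,\delta$. For a depth $m\ge0$ and $0\le j\le m$, let
$$\kappa_0=(R/E)^{2^{-m}},\qquad \kappa_{j+1}=\frac{\kappa_j^2}{1600},\qquad r_j=800^{\,j-m}\,\frac{\kappa_j\Lambda}{72R}.\tag{4}$$

The routine $\mathrm{Search}(z,\rho,\eta)$ of Lemma 1 is a center-of-gravity method with resolution $\eta$. It proposes points of $\Pi\cap\mathbb B(z,\rho)$ and receives a cutting direction for each.

> **Algorithm 1: Nested cutting planes**
>
> $\mathrm{Ball}_m(z)$: Run $\mathrm{Search}\big(z,(1+\kappa_m)r_m,\kappa_mr_m/(16E)\big)$. At a proposal $x$, call the oracle and reply $g+2L(x-z)$. Return the $x$ with the smallest $F$.
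>
> $\mathrm{Ball}_j(z)$ for $j<m$: Run $\mathrm{Search}(z,r_j,r_{j+1}/8)$. At a proposal $x$, compute $y=\mathrm{Ball}_{j+1}(x)$ and reply $(x-y)/r_{j+1}$. Return the $y$ with the smallest $F$.
>
> Main loop: Starting from any $z\in\Pi$, repeat $z\leftarrow\mathrm{Ball}_0(z)$ for $\lceil4(\Lambda/r_0)\ln E\rceil$ rounds. Output the best queried policy.

**Theorem 2 (Upper bound).** *Let $F$ be dominant with constant $D$, and let $0\le m\le\log_2\log_2E$ be an integer. Algorithm 1 outputs $\hat\pi$ with $F(\hat\pi)\le F^\star+\varepsilon$ after at most*
$$R\,(E/R)^{2^{-m}}\,(Cn\log E)^{m+1}\log E$$
*oracle calls. In particular:*

1. *With $m=0$, it makes $\widetilde{\mathcal O}(S^2A^2H^3D^2/\varepsilon)$ calls.*
2. *With full support and $m=\lfloor\log_2\log_2E\rfloor$, the number of calls is at most*
$$\mathrm{poly}(n,H,D,C_\mu)\cdot\Big(1+\frac\delta\varepsilon\Big)\cdot(n\log E)^{\mathcal O(\log\log E)}.$$

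When the conflict is small, dominance need not be assumed.

**Corollary 1 (Small conflict).** *Every CompRMDP with full support can be solved to any accuracy $\varepsilon\in(0,1]$ satisfying $\varepsilon\ge32C_\mu nH^4\delta$ with*
$$\mathrm{poly}(n,H,C_\mu)\,(n\log E)^{\mathcal O(\log\log E)}$$
*calls, where now $E=\mathrm{poly}(n,H,C_\mu)/\varepsilon$.*

Both proofs are in Appendix C.

### 3.2 A Matching Lower Bound

A *two-discount instance* has two actions, a uniform initial distribution, $\psi=0$, one known kernel, and discounts in $\{0,\delta\}$ with $0<\delta\le1/2$. Its conflict is at most $\delta$, and it has $H\le2$ and $C_\mu\le2S$.

An algorithm *solves* a class if, on each member, it outputs an $\varepsilon$-optimal policy with probability at least $2/3$. The next two results hold even if the oracle also returns an active model.

**Theorem 3 (Lower bound).** *Let $\delta/\varepsilon$ exceed an absolute constant. There is a class of dominant two-discount instances with $S,D\le\log^{C}(\delta/\varepsilon)$ such that every randomized algorithm solving it makes, in the worst case, at least*
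$$(\delta/\varepsilon)^{\,1-C/\log\log(\delta/\varepsilon)}$$
*oracle calls.*

Hence no bound $\mathrm{poly}(n,H,D,C_\mu)\,\varepsilon^{-a}$ with $a<1$ follows from dominance. If $\delta=\varepsilon^{1-a}/2$ with $0<a\le1$ and the other parameters are polylogarithmic, Theorems 2 and 3 give complexity $\varepsilon^{-a\pm o(1)}$.

Dominance cannot simply be dropped, even with a single kernel.

**Proposition 1.** *Solving all two-discount instances with $S\ge3$ states requires at least $\frac23\big(\delta/(CS^2\varepsilon)\big)^{(S-2)/2}-1$ calls.*

Both proofs are in Appendix D.

## 4 Relation to Existing MDP Problems

Throughout this section, all models share one initial distribution with full support.

### 4.1 Robust MDPs

Kitamura et al. (2026) take a common discount and $\psi=0$. Their Assumption 4.1 makes the worst-case kernel unique, so $\delta=0$.

Their Assumption 4.2 provides an active $M_0$ with $Q^\pi_M\le Q^\pi_{M_0}$ for every active $M$. Then $V_M^\pi\le V^\pi_{M_0}$, and equal total costs with full support force $V_M^\pi=V^\pi_{M_0}$. Thus $\mathrm{Adv}^\pi_M\le\mathrm{Adv}^\pi_{M_0}$, and again $\delta=0$.

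Under either assumption they prove dominance with $D=C_\mu$ and obtain $\mathcal O(S^2A^4H^{18}\mu_{\min}^{-4}\varepsilon^{-4})$ updates. Theorem 2 gives $\widetilde{\mathcal O}(S^2A^2H^5\mu_{\min}^{-2}\varepsilon^{-1})$ at depth zero, and $\varepsilon^{-o(1)}$ at full depth.

### 4.2 Robust Convex MDPs

Let $F_{\rm cv}$ be convex and twice continuously differentiable, and let $\mathcal P$ be any compact convex set of kernels. By conjugacy,
$$F(\pi)=\max_{P\in\mathcal P}\ F_{\rm cv}(d_P^\pi)-\tfrac\tau2\|P-P_0\|^2$$
is a CompRMDP objective. For large $\tau$ the inner problem is strictly concave, as Kitamura et al. (2026) observe for linear costs. Then $\delta=0$, and Corollary 1 applies at every accuracy without rectangularity.

Explicitly given rectangular or single-kernel problems already admit high-accuracy dynamic or convex programming methods. Our gain concerns problems accessed through the oracle.

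### 4.3 Multi-Discount Problems

With a common kernel, $\delta\le\gamma_{\max}-\gamma_{\min}$. Under dominance, the spread of the discounts therefore costs a factor of order $1+(\gamma_{\max}-\gamma_{\min})/\varepsilon$. Theorem 3 shows that this factor is necessary up to subpolynomial terms. We make no tractability claim for general multi-discount problems.

## 5 Conclusion

The optimal exponent of $1/\varepsilon$ for dominant CompRMDPs is one, and it falls to zero as the conflict decreases to $\varepsilon$. We have not determined the subpolynomial factors.

Our bounds count calls to an exact oracle and do not bound arithmetic cost. Replacing centers of gravity by ellipsoid centers avoids centroid computations, at the price of replacing each factor $Cn\log E$ by $Cn^2\log E$.

# Supplementary Materials

## A Useful Facts and Lemmas

**Fact 1** (Kakade & Langford, 2002; Agarwal et al., 2021)**.** *We have $\nabla J_M(\pi)(s,a)=b_M^\pi(s)Q_M^\pi(s,a)$ and*
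$$J_M(\pi')-J_M(\pi)=\sum_sb_M^{\pi'}(s)\,\langle Q_M^\pi(s,\cdot),\pi'_s-\pi_s\rangle.$$

Consequently, $\sqrt AH^2$ bounds both the Lipschitz constant of $F$ and the norm of every element of $\partial F$.

**Fact 2** (Danskin, 1967)**.** *The directional derivative of $F$ at $\pi$ along $\pi'-\pi$ equals $\max_{g\in\partial F(\pi)}\langle g,\pi'-\pi\rangle$.*

Here Danskin's theorem is applied to $J_M(\pi)-u$ on the compact set $\{(M,u):\psi(M)\le u\le\sup\psi\}$.

**Fact 3** (Grünbaum, 1960)**.** *A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma 1 (Search).** *Let $z\in\Pi$, $0<\eta\le\rho$ and $Y=\Pi\cap\mathbb B(z,\rho)$. There is a routine $\mathrm{Search}(z,\rho,\eta)$ that proposes at most $\lceil3n\ln(2\rho/\eta)\rceil$ points $x\in Y$ and receives an arbitrary reply $w\in\mathbb R^n$ to each. For every $p\in Y$, some proposal and its reply satisfy $\langle w,x-p\rangle\le2\eta\|w\|$.*

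*Proof.* Start with the body $\mathbb B(z,2\rho)$ and repeat the following step $\lceil3n\ln(2\rho/\eta)\rceil$ times. Let $q$ be the centroid and $x=\mathrm{Proj}_Y(q)$. If $\|q-x\|>\eta$, set $w=q-x$. Otherwise propose $x$, receive $w$, and stop if $w=0$. Intersect the body with $\{y:\langle w,y-q\rangle\le0\}$.

Cuts of the first kind preserve $\mathbb B(p,\eta)$, by the projection inequality. If the conclusion fails for $p$, the routine never stops early, and cuts of the second kind preserve this ball too. That contradicts the volume reduction in Fact 3. ∎

## B Proof of Theorem 1

Write $v=\sum_{i\ge1}\alpha_i\nabla J_{M_i}(\pi)+\nu$, with finitely many active $M_i$, convex weights $\alpha_i$, and $\nu\in N_\Pi(\pi)$. Put
$$\Delta=\pi'-\pi,\qquad \Delta F=F(\pi')-F(\pi),\qquad t=\sqrt A\,\|\Delta\|\ge\max_s\|\Delta_s\|_1.$$
Abbreviate $b_i=b_{M_i}^\pi$ and $b_i'=b_{M_i}^{\pi'}$. Define
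$$a_i(s)=\langle Q^\pi_{M_i}(s,\cdot),\Delta_s\rangle=\langle\mathrm{Adv}^\pi_{M_i}(s,\cdot),\pi'_s\rangle,\quad u_s=\sum_i\alpha_ib_i(s)a_i(s),\quad z_s=\langle v_s,\Delta_s\rangle.$$
Then $|a_i(s)|\le Ht$ and $Z:=\sum_s|z_s|\le\|v\|\|\Delta\|$. Since $\Pi$ is a product over states, $\langle\nu_s,\Delta_s\rangle\le0$, and so $z_s\le u_s$. By Fact 1, every active model satisfies
$$\Delta F\ge\sum_sb_i'(s)a_i(s).\tag{5}$$

Let $T_i,T_i'$ be $\gamma_i$ times the state transition matrices of $\pi,\pi'$ in $M_i$. Let $U_i=(I-T_i)^{-1}$ and $U_i'=(I-T_i')^{-1}$. In the maximum absolute row-sum norm, $\|U_i\|,\|U_i'\|\le H$ and $\|T_i'-T_i\|\le t$. As row vectors, $b_i=\mu_iU_i$, so
$$e_i:=b_i'-b_i=b_i(T_i'-T_i)U_i',\qquad\|e_i\|_1\le H^2t.\tag{6}$$
Averaging (5) gives $\Delta F\ge\sum_sz_s-H^3t^2$. This is (2) with the constant $L$.

Now assume full support and set $\theta=C_\mu Ht$. All visit counts lie in $[\mu_{\min},H]$, so (6) gives $|e_i(s)|\le\theta b_i(s)$. We follow the two cases of Definition 2.

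**Case 1: an active $M_0$ has the largest advantage.** Define $a_0,b_0'$ for $M_0$ as above, and let $\bar b=\sum_i\alpha_ib_i$. We may assume $\Delta F\le Z$, since otherwise (2) is immediate.

From $a_i\le a_0$ we get $z_s\le\bar b(s)a_0(s)$, hence $\bar b(s)a_0^-(s)\le|z_s|$. Applying (5) to $M_0$ gives
$$\sum_s\bar b\,a_0^+\le C_\mu\sum_sb_0'a_0^+\le C_\mu\Big(\Delta F+\sum_sb_0'a_0^-\Big)\le2C_\mu^2Z.$$
Now average (5) and use $|a_i|\le2a_0^+-a_i$:
$$\Delta F\ge(1+\theta)\sum_su_s-2\theta\sum_s\bar b\,a_0^+\ge\sum_sz_s-5C_\mu^2\theta Z\ge\langle v,\Delta\rangle-K\|v\|\|\Delta\|^2.$$

**Case 2: the active dynamics are within $\delta$ of each other.** The resolvent identity gives $\|U_i'-U_1'\|\le H^2\delta$ and $\|b_i-b_1\|_1\le H^2\delta$. Also $\|(T_i'-T_i)-(T_1'-T_1)\|\le\delta t$. Changing the three factors of (6) one at a time yields $\|e_i-e_1\|_1\le3H^3\delta t$.

Let $w=b_1'/b_1$ entrywise, so that $w>0$ and $|w-1|\le\theta$. Then
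$$\|b_i'-wb_i\|_1=\|(e_i-e_1)-(w-1)(b_i-b_1)\|_1\le4C_\mu H^3\delta t.$$
Averaging (5) gives
$$\Delta F\ge\sum_sw(s)u_s-\beta\|\Delta\|^2\ge\sum_sz_s-\theta Z-\beta\|\Delta\|^2.$$
Since $\theta Z\le K\|v\|\|\Delta\|^2$, inequality (2) follows. ∎

## C Proof of Theorem 2

We use dominance only through the following consequence of Definition 1 and the Cauchy–Schwarz inequality:
$$F(\pi)-F^\star\le\Lambda\|v\|\quad\text{whenever }F(\pi)>F^\star+\varepsilon/2\text{ and }v\in\partial_\Pi F(\pi).\tag{7}$$
Put
$$\zeta=\frac{\varepsilon}{2\Lambda}=\frac{L\Lambda}E,\qquad \bar K=\frac R\Lambda=\min\Big\{\frac L\zeta,\ K+\frac\beta\zeta\Big\}.$$
At the points covered by (7), $\|v\|\ge\zeta$, so the minimum in (2) is at most $\bar K\|v\|$. We also have $1\le R\le E$, $E\ge4$ and $\sqrt AH^2\le L\Lambda$. The schedule (4) satisfies
$$\kappa_j\le1,\qquad r_{j+1}=\frac{\kappa_jr_j}2,\qquad\bar Kr_j\le\frac{\kappa_j}{72},\qquad\kappa_m=1600^{1-2^m}\frac RE,\qquad r_m\le\frac{\zeta}{72L}.\tag{8}$$

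### C.1 Minimizers over a Ball

**Lemma 2.** *Let $z\in\Pi$ and $0<\bar Kr\le1/4$. Let $p$ minimize $F$ over $Y=\Pi\cap\mathbb B(z,r)$, and suppose $F(p)>F^\star+\varepsilon/2$. Then $u=(z-p)/r$ is a unit vector. Moreover, there is $\varsigma\ge(F(p)-F^\star)/\Lambda\ge\zeta$ such that all $y\in\Pi$ satisfy*
$$F(y)-F(p)\ge\varsigma\big(\langle u,y-p\rangle-\bar K\|y-p\|^2\big)\ge\frac{\varsigma}{2r}\Big(r^2-\|y-z\|^2+\tfrac12\|y-p\|^2\Big).\tag{9}$$

*Proof.* Fact 2 and the minimax theorem give $g\in\partial F(p)$ with $-g\in N_Y(p)$. Since $z\in\Pi$ is interior to the ball, $N_Y(p)=N_\Pi(p)+N_{\mathbb B(z,r)}(p)$. Hence some $v\in\partial_\Pi F(p)$ lies in $-N_{\mathbb B(z,r)}(p)$.

By (7), $v\ne0$. So $p$ is on the sphere and $v=\varsigma u$, with $\varsigma$ as claimed. The first inequality is now (2). The second follows from
$$2r\langle u,y-p\rangle=r^2-\|y-z\|^2+\|y-p\|^2.\qquad∎$$

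### C.2 Correctness of the Recursion

**Lemma 3.** *Suppose every queried policy has $F>F^\star+\varepsilon$. Then each call $\mathrm{Ball}_j(z)$ returns a queried policy $y$ with*
$$\|y-z\|\le(1+\kappa_j)r_j,\qquad F(y)\le\min_{\Pi\cap\mathbb B(z,r_j)}F.$$

*Proof.* We use downward induction on $j$.

**Level $m$.** Write $r=r_m$, $\kappa=\kappa_m$ and $r'=(1+\kappa)r$. The distance bound is immediate. Let $p$ minimize $F$ over $\Pi\cap\mathbb B(z,r')$. This set contains a queried point, and $F$ varies on it by at most $2r'L\Lambda<\varepsilon/2$. So Lemma 2 applies to $p$ with radius $r'$.

Let $\Phi=F+L\|\cdot-z\|^2$. By (2), the reply $w$ at $x$ satisfies $\Phi(x)-\Phi(p)\le\langle w,x-p\rangle$. Also $\|w\|\le2L\Lambda$. Lemma 1 therefore gives a query $x$ with
$$\Phi(x)-\Phi(p)\le\zeta\kappa r/4.$$
Because $\zeta/(2r')\ge2L$, inequality (9) gives $L(r'^2-\|x-z\|^2)\le\frac12(F(x)-F(p))$. Consequently,
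$$F(x)-F(p)\le2\big(\Phi(x)-\Phi(p)\big)\le\zeta\kappa r/2.$$
On the other hand, (9) shows that every $y\in\Pi\cap\mathbb B(z,r)$ has
$$F(y)-F(p)\ge\zeta\,\frac{r'^2-r^2}{2r'}\ge\zeta\kappa r/2.$$
This proves the value bound.

**Level $j<m$.** Write $\rho=r_j$, $r=r_{j+1}$ and $\kappa=\kappa_{j+1}=(r/\rho)^2/400$. The returned point is within $\rho+2r=(1+\kappa_j)\rho$ of $z$.

Let $p^\star$ minimize $F$ over $\Pi\cap\mathbb B(z,\rho)$. Suppose every recursive call returns a value above $F(p^\star)$. Consider any proposal $x$, the returned point $y$, and the reply $w=(x-y)/r$.

Let $p$ minimize $F$ over $\Pi\cap\mathbb B(x,r)$, and let $u=(x-p)/r$. By induction, $F(p)\ge F(y)>F^\star+\varepsilon$, so Lemma 2 applies. Evaluating (9) at $y$ gives
$$\|y-p\|^2\le2\big((1+\kappa)^2-1\big)r^2\le6\kappa r^2,\qquad\text{so}\qquad\|w-u\|<\frac r{8\rho}.$$
Evaluating it at $p^\star$, where $F(p^\star)<F(p)$, gives
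$$\langle u,p^\star-p\rangle\le\bar K(3\rho)^2\le r/4$$
by (8). Thus $\langle u,x-p^\star\rangle\ge3r/4$. Since $\|x-p^\star\|\le2\rho$ and $\|w\|\le2$,
$$\langle w,x-p^\star\rangle>\frac r2\ge2\cdot\frac r8\,\|w\|.$$
This holds for every proposal, which contradicts Lemma 1. ∎

### C.3 Putting Everything Together

Suppose no queried policy is $\varepsilon$-optimal. Consider a round $z'=\mathrm{Ball}_0(z)$, and let $p$ minimize $F$ over $\Pi\cap\mathbb B(z,r_0)$. Lemma 3 gives $F(z')\le F(p)$. Taking $y=z$ in (9) then yields
$$F(z)-F^\star\ge\Big(1+\frac{r_0}{2\Lambda}\Big)\big(F(z')-F^\star\big).$$
By (7), the initial gap is at most $L\Lambda^2=E\varepsilon/2$. Since $r_0\le\Lambda$, the prescribed rounds shrink it by a factor of at least $E$. This is a contradiction.

It remains to count calls. We have $\Lambda/r_0=72\cdot800^mR(E/R)^{2^{-m}}$. By (8) and $2^m\le\log_2E$, every $\log(1/\kappa_j)$ is $\mathcal O(\log E)$. Each run of Search, at any of the $m+1$ levels, therefore makes $\mathcal O(n\log E)$ proposals. Multiplying gives the stated bound.

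The first special case is immediate. The second follows from (3) and $E^{2^{-m}}\le4$. ∎

**Proof of Corollary 1.** Taking $\pi'$ optimal in (2) gives
$$F(\pi)-F^\star\le(\sqrt{2S}+2SK)\|v\|+2S\beta.$$
The hypothesis says that $2S\beta\le\varepsilon/4$. Hence (7) holds with $\Lambda=2(\sqrt{2S}+2SK)$, and the proof above applies with this $\Lambda$ and $E=2L\Lambda^2/\varepsilon$. Finally, $R\le K\Lambda+\Lambda^2/(4S)$ is polynomial in $n,H,C_\mu$. ∎

## D Proof of Theorem 3

### D.1 Embedding Weakly Convex Functions

For a differentiable function $f$ on a cube, write $\mathrm{gap}_f(p)=\max_{p'}\langle\nabla f(p),p-p'\rangle$, where $p'$ ranges over the cube.

**Lemma 4.** *Let $S=N+2$. Let $f:[0,1]^N\to\mathbb R$ be $C^1$ and $\delta/(32S^2)$-weakly convex, with $|f|+\|\nabla f\|_1\le1/(4S)$. There is a two-discount instance with $S$ states such that, writing $p=(\pi(1|i))_{i=1}^N$:*

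1. *$F(\pi)\ge f(p)/2$ and $F^\star=\min f/2$.*
2. *An oracle answer, including an active model, is a fixed function of $\pi$, $f(p)$ and $\nabla f(p)$.*
3. *If $f-\min f\le D\,\mathrm{gap}_f$ with $D\ge1$, then $F$ is dominant with constant $D$.*

*Proof.* The states are $0,1,\dots,N,\bot$, and the actions are $0,1$. Action $1$ keeps each state $1,\dots,N$ in place. Every other transition leads to $\bot$. Define
$$\tau=\frac{\pi(1|0)-1/2}{S},\qquad\omega(p)=\frac1{32S^2}\sum_{i=1}^N\frac{p_i}{1-\delta p_i}.$$
Then $\nabla^2\omega\succeq\frac{\delta}{16S^2}I$ and $|\omega|+\|\nabla\omega\|_1\le\frac3{16S}$. In particular, $f+\omega$ is strictly convex.

Include one model with discount $\delta$ and costs
$$c(0,a)=a-\tfrac12,\qquad c(i,a)=-\frac a{32S},\qquad c(\bot,a)=0.$$
Its total cost is $\tau-\omega(p)$.

For each $z\in[0,1]^N$, let $p\mapsto\alpha_z+\langle g_z,p\rangle$ be the tangent plane of $f+\omega$ at $z$. Include a model with discount $0$ and costs
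$$c(0,a)=\alpha_z-a+\tfrac12,\qquad c(i,a)=\alpha_z+Sg_z(i)\,a,\qquad c(\bot,a)=\alpha_z.$$
Its total cost is the tangent plane minus $\tau$. The resulting family is compact, and all costs lie in $[-1,1]$.

With $\bar\omega=\omega+f/2$, we obtain
$$F(\pi)=\max\{f+\omega-\tau,\ \tau-\omega\}=\tfrac12f(p)+|\tau-\bar\omega(p)|.$$
Here $|\bar\omega|+\|\nabla\bar\omega\|_1\le1/(2S)$, so $\tau=\bar\omega(p)$ is attainable. This proves item 1. By strict convexity, the only tangent model that can be active is $z=p$. This proves item 2.

For item 3, let $p'$ attain $\mathrm{gap}_f(p)$. Choose $\pi'$ with coordinates $p'$ and $\tau'=\bar\omega(p)+\langle\nabla\bar\omega(p),p'-p\rangle$, which is attainable. Along $\Pi$, every $g\in\partial F(\pi)$ has the form $\frac12\nabla f+\varsigma\nabla(\tau-\bar\omega)$, where $\varsigma(\tau-\bar\omega)=|\tau-\bar\omega|$. Therefore
$$\langle g,\pi-\pi'\rangle=\tfrac12\mathrm{gap}_f(p)+|\tau-\bar\omega(p)|\ge\frac{F(\pi)-F^\star}{D}.\qquad∎$$

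### D.2 A Tree of Hidden Keys

We need a function whose descent path is short, so that dominance holds, but which contains many secrets that must be found one after another. The secrets are arranged on a tree. Nodes of equal height share their coordinates, which keeps the dimension small.

Let $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $0\le\sigma'\le2$, $\sigma'\ge1$ on $[\frac14,\frac34]$, and $\sigma(\frac34)>\frac78$. Define three nonincreasing profiles, a *credit*, a *switch* and a *guide*:
$$\mathsf a(\rho)=\sigma(2-4\rho),\qquad\mathsf s(\rho)=\sigma(\tfrac72-8\rho),\qquad\mathsf g(\rho)=\sigma(\tfrac34-\tfrac\rho6).$$
With $I=[\frac5{16},\frac7{16}]$, they have these properties:

- $\mathsf a=0$ on $[\frac12,\infty)$, $\mathsf a'\le-4$ on $I$, and $\mathsf a>\frac78$ to the left of $I$.
- $\mathsf s=1$ to the left of $I$, $\mathsf s=0$ to the right of $I$, and $|\mathsf s'|\le16$.
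- $\mathsf g'\le-\frac16$ on $[0,3]$.

Fix a large integer $k$ and put
$$d=k^2,\qquad N=k^2d,\qquad\lambda=\frac1{16(k+1)},\qquad\ell_j=\lambda^{k-j}.$$
Split $y\in[-2,2]^N$ into blocks $y_{j,r}\in\mathbb R^d$ with $1\le j,r\le k$. Take the complete $k$-ary tree of height $k$, with leaves at height $0$, and write $u1,\dots,uk$ for the children of $u$. Give each non-root node $u$ an independent uniform *key* $\xi_u\in\{\pm d^{-1/2}\}^d$.

Set $\phi_u\equiv1$ at the leaves. For a node $u$ of height $j\ge1$, let
$$\rho_r=\|y_{j,r}/\ell_j-\xi_{ur}\|,\qquad w_r=(1-\mathsf s(\rho_r))\prod_{i<r}\mathsf s(\rho_i),$$
$$\phi_u=\frac1{k+1}\sum_{r=1}^k\mathsf a(\rho_r)+\lambda\sum_{r=1}^kw_r\Big[\phi_{ur}+\frac1k\,\sigma(4\phi_{ur}-2)\,\mathsf g(\rho_r)\Big].\tag{10}$$
We call $\rho_r$ the *distance of $y$ to the key* $\xi_{ur}$. The weights select the first child whose key has not been reached. The guide to that key appears only once the child's own function exceeds $1/2$.

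We have $w_r\ge0$ and $\sum_rw_r\le1$. By induction, each bracket lies in $[0,2]$ and $\phi_u\in[0,1]$. The function $\phi_u$ depends only on blocks of level at most $j$. It is $C^2$, because $\mathsf a$ and $\mathsf s$ are constant and $w_r=0$ near $\rho_r=0$. Let $\phi$ be the function at the root.

**Lemma 5 (Curvature).** *$\|\nabla\phi\|\le k^{\mathcal O(1)}$ and $\|\nabla^2\phi\|_{\rm op}\le k^{\mathcal O(1)}\lambda^{-k}$.*

*Proof.* View (10) as a function of $(y_{j,r}/\ell_j)_r$ and $(\phi_{ur})_r$. Its gradient and Hessian have norm $k^{\mathcal O(1)}$. Its partial derivatives in the $\phi_{ur}$ are nonnegative and sum to at most $\lambda(1+8/k)$.

Let $G_j$ and $B_j$ be the suprema of $\ell_j\|\nabla\phi_u\|$ and $\ell_j^2\|\nabla^2\phi_u\|_{\rm op}$ over nodes of height $j$. Since $\ell_{j-1}=\lambda\ell_j$, the chain rule gives
$$G_j\le(1+\tfrac8k)G_{j-1}+k^{\mathcal O(1)},\qquad B_j\le(1+\tfrac8k)\lambda^{-1}B_{j-1}+k^{\mathcal O(1)}(1+G_{j-1})^2.$$
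The claim follows from $G_0=B_0=0$, $\ell_k=1$ and $(1+8/k)^k\le e^8$. ∎

A *key direction* in block $(i,r)$ is a unit vector supported on that block and pointing from $y_{i,r}$ toward $\ell_i\xi$, for some key $\xi$.

**Lemma 6 (Ascent).** *Let $u$ have height $j$, and suppose $\phi_u(y)<3/4$. Then some key direction $e$, in a block $(i,r)$ with $i\le j$, satisfies $\partial_e\phi_u\ge0$. If $\|y_{i,r}\|\le2\ell_i$, it also satisfies $\partial_e\phi_u\ge\lambda/(6k\ell_j)$.*

*Proof.* We use induction on $j$. The claim is vacuous at leaves.

Suppose some $\rho_r\in I$. Move block $(j,r)$ toward $\ell_j\xi_{ur}$, so that $\rho_r$ decreases at rate $1/\ell_j$. The second sum in (10) is affine in $\mathsf s(\rho_r)\in[0,1]$ and takes values in $[0,2]$, so its slope in that variable is at most $2$ in absolute value. The guide cannot decrease. Hence
$$\ell_j\,\partial_e\phi_u\ge\frac4{k+1}-32\lambda=\frac2{k+1},$$
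which suffices.

Now suppose no $\rho_r$ lies in $I$. They cannot all lie to its left, since then $\phi_u\ge\frac78\cdot\frac k{k+1}\ge\frac34$. Let $r$ be the first index with $\rho_r>7/16$. Near $y$, we have $w_r\equiv1$ and all other weights vanish. There are two cases.

- If $\phi_{ur}\ge3/4$, move block $(j,r)$ toward $\ell_j\xi_{ur}$. Then $\ell_j\partial_e\phi_u\ge-\lambda\mathsf g'(\rho_r)/k\ge0$. This is at least $\lambda/(6k)$ when $\|y_{j,r}\|\le2\ell_j$, because then $\rho_r\le3$.
- If $\phi_{ur}<3/4$, use the direction given by induction. It satisfies $\partial_e\phi_u\ge\lambda\,\partial_e\phi_{ur}$, and $\lambda/\ell_{j-1}=1/\ell_j$. ∎

Define
$$h=(\tfrac34-\phi)^+,\qquad\chi(y)=\sum_{j,r}\frac{\big((\|y_{j,r}\|-\ell_j)^+\big)^2}{\ell_j},\qquad f_0=h^2+\chi.$$

**Lemma 7 (Dominance).** *For every choice of keys, $f_0\le k^{\mathcal O(1)}\,\mathrm{gap}_{f_0}$ on $[-2,2]^N$, and $\min f_0=0$.*

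*Proof.* Suppose $h(y)>0$, and take $e$, $(i,r)$ and $\xi$ from Lemma 6 applied to the root. The point $y+e$ is feasible: its changed block either lies on the segment from $y_{i,r}$ to $\ell_i\xi$, or is within distance $1$ of $\ell_i\xi$.

The $(i,r)$ term of $\chi$ is convex and vanishes at $\ell_i\xi$, so $\partial_e\chi\le0$. If $\|y_{i,r}\|>2\ell_i$, convexity further gives
$$-\partial_e\chi\ge\frac{(\|y_{i,r}\|-\ell_i)^2}{\ell_i(\|y_{i,r}\|+\ell_i)}\ge\frac13.$$
In both cases,
$$\mathrm{gap}_{f_0}\ge2h\,\partial_e\phi-\partial_e\chi\ge\frac{\lambda h}{3k}.$$
The bound $\mathrm{gap}_{f_0}\ge\lambda h/(3k)$ also holds trivially when $h=0$.

Next compare with $y'=0$. Convexity of $\chi$ and Lemma 5 give $\mathrm{gap}_{f_0}\ge\chi-k^{\mathcal O(1)}h$. Together these bounds yield $f_0\le h+\chi\le k^{\mathcal O(1)}\mathrm{gap}_{f_0}$. The gap vanishes at a minimizer, so $\min f_0=0$. ∎

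### D.3 Counting Queries

**Lemma 8.** *Let $T=\lceil k/3\rceil^k$. An algorithm that makes $T$ queries to $(\phi,\nabla\phi)$ queries a point with $\phi\ge1/2$ with probability at most $2k^{2k}e^{-3d/8}$.*

*Proof.* Fix the algorithm's randomness. Let $l_1,\dots,l_T$ be, from left to right, the leaves reached using only child indices at most $\lceil k/3\rceil$. Let $\mathcal L_t$ consist of the earlier siblings of the nodes on the path from the root to $l_t$, together with all their descendants. Then $\mathcal L_t\cup\{l_t\}\subseteq\mathcal L_{t+1}$.

Call $y$ *$t$-blind* if its distance to every key outside $\mathcal L_t$ exceeds $1/2$. This is an open condition. Let $y$ be $t$-blind, let $u$ be an internal node of the path, and let $ur$ be its child on the path. In (10), we have $\mathsf a(\rho_i)=0$ for $i\ge r$, $\mathsf s(\rho_r)=0$, and $w_i=0$ for $i>r$. Since $r-1<k/3$,
$$\phi_u\le\frac{k/3+1/8}{k+1}<\frac12.$$
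So the guide of every non-leaf node on the path is switched off.

Delete these vanishing terms along the path and set the switches $\mathsf s(\rho_r)$ there to zero. The result is a function $\phi^{(t)}$ that involves only keys in $\mathcal L_t\cup\{l_t\}$. It agrees with $\phi$ near every $t$-blind point, and $\phi<1/2$ at such points.

Run the algorithm while answering its $t$-th query with $\phi^{(t)}$. That query then depends only on keys in $\mathcal L_t$, so it is independent of all other keys. For fixed $x\in\mathbb R^d$, the event $\|x-\xi\|\le1/2$ forces $x\neq0$ and $\langle x/\|x\|,\xi\rangle\ge\sqrt3/2$. By Hoeffding's inequality, it has probability at most $e^{-3d/8}$.

There are at most $k^k$ queries and $2k^k$ keys. Except with the stated probability, the $t$-th query is therefore $t$-blind for every $t$. In that event this run coincides with the true run, and every query has $\phi<1/2$. ∎

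### D.4 Putting Everything Together

Let $k$ be the largest integer with $(17k)^k\le\delta/\varepsilon$, and define
$$f(p)=64\,\varepsilon\,f_0(4p-2\cdot\mathbf 1),\qquad p\in[0,1]^N.$$
This function is $C^1$. By Lemma 5 and the definition and convexity of $\chi$, both its weak convexity constant and $|f|+\|\nabla f\|_1$ are at most
$$\varepsilon\,k^{\mathcal O(1)}\lambda^{-k}\le\delta\,k^{\mathcal O(1)}(16/17)^k.$$
For large $k$, Lemma 4 therefore applies with $S=k^4+2$. By Lemma 7, every resulting instance has $F^\star=0$ and is dominant with $D=k^{\mathcal O(1)}$. Both $S$ and $D$ are polylogarithmic in $\delta/\varepsilon$.

If $\phi<1/2$, then $f_0>1/16$ and $F>2\varepsilon$. So an $\varepsilon$-optimal output must have $\phi\ge1/2$. By Lemma 4, one query to $(\phi,\nabla\phi)$ simulates one oracle call, and we count the output as a final query.

By Lemma 8, an algorithm with fewer than $T$ calls succeeds with probability at most $2k^{2k}e^{-3k^2/8}<2/3$, averaged over the keys. It therefore fails to solve the class. Finally, $\delta/\varepsilon<(17(k+1))^{k+1}$ and $\log k=\Theta(\log\log(\delta/\varepsilon))$, so
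$$T\ge(k/3)^k\ge(\delta/\varepsilon)^{1-C/\log\log(\delta/\varepsilon)}.\qquad∎$$

**Proof of Proposition 1.** Let $N=S-2$ and $r=\sqrt{CS^2\varepsilon/\delta}$. The claim is trivial if $r>1$. Otherwise, choose $p^\circ$ uniformly from $[0,1]^N\cap r\mathbb Z^N$, a set of at least $r^{-N}$ points, and put
$$f(p)=-4\varepsilon\,\mathsf a(\|p-p^\circ\|/r).$$
For large $C$, Lemma 4 applies and gives $F^\star=-2\varepsilon$.

Outside the open ball of radius $r/2$ around $p^\circ$, both $f$ and $\nabla f$ vanish, and $F\ge0$. These balls are disjoint for different choices of $p^\circ$. An algorithm with $q$ calls therefore succeeds with probability at most $(q+1)r^N$. ∎
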